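# The Price of Learning the Partition in Optimistic Optimization over Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box function often depends on its $d$ inputs only through $m$ unknown linear combinations. If these were known, optimistic optimization would attain simple regret $n^{-1/\eta}$, where $\eta$ is the near-optimality dimension of the reduced problem. Sunkara and Tripathy conclude that a learned partition keeps this exponent, but their method evaluates the function outside its domain. We determine what can be kept when all evaluations must be feasible. For $2\le m<d$, on every convex body with $C^2$ boundary, the minimax regret is $\Theta(n^{-1/\kappa})$ with

$$\kappa=\eta+\Big(\frac{d-m}{2}-1\Big)_+\min\{1,(2\eta-1)_+\}.$$

Learning the partition is therefore free exactly when $d-m\le2$ or $\eta\le1/2$. On the worst convex body the last factor becomes $\min\{1,\eta\}$, and we find the sharp worst-case exponent for every intermediate smoothness of the boundary. The lower bounds hold for all randomized algorithms. The matching algorithm needs neither differentiability nor a conditioning assumption on gradients.

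## 1. INTRODUCTION AND MOTIVATION

Optimistic optimization refines a hierarchical partition of the domain where the function appears to be large. Its cost is governed by the number of near-optimal cells, whose growth exponent is the near-optimality dimension (Munos, 2011; Bartlett et al., 2019). For a multi-index function $f(x)=g(Ax)$ with $A\in\mathbb R^{m\times d}$, every cut along the kernel of $A$ is wasted.

Sunkara and Tripathy (2025) therefore estimate $A$ and partition the estimated subspace. They state a regret of $\tilde O(n^{-\beta/d})$ with $\beta=1+\frac{d-m}{2m-1}$. A central step, their Lemma 4.7, says that the learned partition has near-optimality dimension no larger than the partition built from the true $A$. They pose the problem on a compact set and analyze the cube. The analysis assumes that a first stage detects all $m$ directions, and it uses evaluations outside the domain. For practical use, they suggest mapping such points back into the domain.

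We ask how far this guarantee can be extended to algorithms that stay inside the domain. The obstacle is a direction of $A$ that affects $f$ only near the maximizer. An algorithm must search the near-optimal region for it, and a curved boundary offers many places to hide it. A small $\eta$ works against this, because an undetected direction makes the near-optimal region long. The balance between these two effects gives Table 1.

Our contributions are the following.

- We prove lower bounds for every $\eta\in(0,m]$ on every $C^2$ convex body, and on a family of less smooth bodies.
- We give one algorithm that matches all these bounds up to constant factors. It applies to every convex body.
- We construct a distribution on any finite union of convex bodies that covers all of its $m$-dimensional projections at once.
- On the cube, we show that a factor exponential in $d-m$ is unavoidable in the number of evaluations, however small $\eta>0$ is. On a $C^2$ body with $\eta<1/2$, the cost of learning is only additive.

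| | $0<\eta\le\frac12$ | $\frac12\le\eta\le1$ | $1\le\eta\le m$ |
|---|---|---|---|
| $A$ known | $\eta$ | $\eta$ | $\eta$ |
| $A$ unknown, every $C^2$ body | $\eta$ | $\eta+(2\eta-1)(\frac k2-1)$ | $\eta+\frac k2-1$ |
| $A$ unknown, worst convex body | $\eta k/2$ | $\eta k/2$ | $\eta+\frac k2-1$ |

*Table 1. The exponent $\kappa$ in the minimax regret $\Theta(n^{-1/\kappa})$, for $k=d-m\ge2$. For $k=1$ all entries equal $\eta$.*

**Related works.** The rate for a known subspace, and lower bounds that hide a bump in a near-optimal set, belong to the standard theory of Lipschitz optimization and bandits (Kleinberg et al., 2008; Munos, 2011). Random embeddings avoid estimating $A$ (Wang et al., 2016; Qian and Yu, 2016), but the embedded maximizer may be infeasible. Cartis et al. (2020) prove convergence of repeated feasible embeddings in a box. Fornasier et al. (2012) recover $A$ from finite differences, and Cartis et al. (2024) enlarge a subspace with sampled gradients during unconstrained optimization. We borrow both ideas. The sample bounds in these two works depend on the least nonzero eigenvalue of a gradient moment matrix, which our class does not control. Multi-index contextual bandits (Dey et al., 2026) are also analyzed under an eigenvalue condition.

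The closest lower bounds concern uniform recovery of ridge functions, where $m=1$. Mayer et al. (2015) hide the function in a cap of the ball, and Doerr and Mayer (2019) hide it in a corner of the cube. Our hard instances use these devices inside a thin slice of the domain. Those works do not consider near-optimality dimension.

Our sampler uses the nearest-point projection from Dudley's (1974) approximation of convex bodies. It also uses importance weights from an Auerbach basis, an idea from coreset constructions (Dasgupta et al., 2009; Langberg and Schulman, 2010). Differencing at a random scale is an elementary form of quantitative differentiation (Dorronsoro, 1985).

## 2. PROBLEM SETUP & FEASIBLE PARTITIONING SCHEMES

Let $\mathcal X\subset\mathbb R^d$ be a known convex body of diameter $D$. Fix $2\le m<d$ and put $k=d-m$. The objective is $f(x)=g(Ax)$, where $AA^\top=I_m$ and $g:\mathbb R^m\to\mathbb R$ is 1-Lipschitz. Both $A$ and $g$ are unknown.

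A randomized algorithm chooses $n$ points of $\mathcal X$ adaptively, observes the exact values of $f$, and returns $\hat x\in\mathcal X$. Its simple regret is $f^*-f(\hat x)$, where $f^*=\max_{\mathcal X}f$.

**Definition 2.1 (Near-optimality class).** Let
$$Z(r)=\{Ax: x\in\mathcal X,\ f(x)\ge f^*-r\}.$$
For $\eta\in[0,m]$ and $C\ge1$, the class $\mathcal F(\eta,C)$ consists of the objectives for which $Z(r)$ can be covered by at most $C(D/r)^\eta$ balls of radius $r$, for every $0<r\le D$. We write $\mathcal R_n$ for the minimax expected simple regret over this class.

This is the metric form of the near-optimality dimension of the partition built from the true $A$.

**Definition 2.2 (Smoothness of the domain).** For $q\in[1,2]$, the body $\mathcal X$ is *$q$-smooth* if $\mathcal X=\{\phi\le1\}$ for a convex $\phi:\mathbb R^d\to\mathbb R$ with $\min\phi<1$ such that, for some $S>0$,
$$\phi(x+v)+\phi(x-v)\le2\phi(x)+S|v|^q\qquad(x\in\mathcal X,\ v\in\mathbb R^d).\tag{1}$$

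**Example 2.3.** Every convex body is 1-smooth: take its gauge about an interior point. Every body with $C^2$ boundary is 2-smooth: the squared gauge has a Lipschitz gradient.

**Example 2.4.** The body $\mathcal B_q=\{(x_1,x')\in\mathbb R\times\mathbb R^{d-1}:|x_1|^q+|x'|^q\le1\}$ is $q$-smooth, since $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$ in Euclidean space. It is a double cone for $q=1$ and a ball for $q=2$.

The exponents in our results are
$$\gamma=\Big(\frac k2-1\Big)_+,\qquad \theta=\big(1-q(1-\eta)_+\big)_+,\qquad \kappa=\eta+\gamma\theta.\tag{2}$$

In the algorithm and its analysis we rescale $x$ and $f$ so that $D=1$. We put $r_h=\sqrt m\,3^{-h}$ and $N_h=C3^{\eta h}$.

**Definition 2.5 (Feasible partitioning scheme).** Let $V\subset\mathbb R^d$ be a subspace of dimension at most $m$, with orthogonal projector $P_V$. Take a closed cube of side one in $V$ containing $P_V\mathcal X$, and trisect all sides at each depth. If $V=\{0\}$, there is one cube at each depth.

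A cube $Q$ of depth $h$ defines the cell $\mathcal X_Q=\{x\in\mathcal X:P_Vx\in Q\}$. Empty cells are discarded, and each remaining cell has a fixed representative $x_Q\in\mathcal X_Q$. We also put
$$\mathcal X_Q^+=\{x\in\mathcal X:|P_V(x-x_Q)|\le2r_h\},\qquad L_Q=\mathcal X_Q^++r_hB^d.$$

Cubes of depth $h$ have diameter at most $r_h$, so $\mathcal X_Q\subset\mathcal X_Q^+$.

## 3. PROPOSED ALGORITHMS FOR FEASIBLE OPTIMIZATION

**Optimization with audits.** Algorithm 1 proceeds as though $f$ depended only on $P_Vx$, and tests this assumption at every depth. A failed test, called a *violation*, supplies a new direction.

Given $\varepsilon\in(0,1]$, let $H$ be the least depth with $48r_H\le\varepsilon$. Set
$$\tau_h=c_\tau3^{-\theta h},\qquad n_h=\lceil c_aN_h\tau_h^{-\gamma}\rceil.$$
The small constant $c_\tau$ and the large constant $c_a$ are fixed in the proofs and do not depend on $\varepsilon$.

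> **Algorithm 1: Optimistic optimization on an audited partition**
>
> 1. Set $V=\{0\}$.
> 2. Run a *phase*: for $h=0,\dots,H$, do the following.
>    - (a) Evaluate $f$ at the representatives of the *active* cubes. These are the root if $h=0$, and otherwise the children of the cubes kept at depth $h-1$. *Keep* those whose value is within $48r_h$ of the best active value.
>    - (b) If $\dim V<m$, perform $n_h$ independent audits. An audit draws $(Q,\tilde y)$ from the distribution of Lemma 4.2, applied to the kept bodies $L_Q$ with $\tau=\tau_h$. It evaluates $f$ at the point $y\in\mathcal X_Q^+$ nearest to $\tilde y$.
>    - (c) At the first violation $|f(y)-f(x_Q)|>6r_h$, obtain $w$ from Algorithm 2 with $x=x_Q$. Replace $V$ by $V+\mathbb Rw$ and start a new phase.
> 3. Return the best point evaluated.

**Extracting a direction.** Fix a ball $B(x_\circ,2\varrho)\subset\mathcal X$ and put $\lambda=r_H/4$. The integer $J$ below controls precision and does not affect the number of evaluations. The constant $c_b$ depends only on $m$.

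> **Algorithm 2: A direction from a violation $(x,y)$ at depth $h$**
>
> 1. Draw $U$ uniformly from $[1/2,1]$. Put $t_0=1$ and $t_i=2^{1-i}U$ for $1\le i\le1+\lceil\log_2(1/r_h)\rceil$. Take the largest $i$ with $|f(x+t_i(y-x))-f(x)|>6r_h$, and set $v=t_i(y-x)$.
> 2. Repeat at most $\lceil c_bN_h\rceil$ times:
>    - Draw $u\in[0,1]$, $\xi\in B(x_\circ,\varrho)$ and $j\in\{1,\dots,J\}$ uniformly and independently.
>    - Put $p=(1-\lambda)(x+uv)+\lambda\xi$ and $s=2^{-j}\lambda\varrho/\sqrt d$.
>    - Compute $w_i=\big(f(p+se_i)-f(p-se_i)\big)/(2s)$ for $i\le d$. If $|P_{V^\perp}w|\ge r_h$, return $w$.
> 3. If no trial succeeds, go to step 3 of Algorithm 1.

By convexity, every evaluation made by either algorithm is feasible.

## 4. THEORETICAL ANALYSIS

We first construct the audit distribution and analyze the algorithms, and then turn to lower bounds. Complete proofs are in Appendix B. Throughout, $W$ is the row space of $A$.

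Archimedes' theorem says that the uniform measure on a sphere projects, in codimension two, to the uniform measure on a ball. Our first lemma is a one-sided version for all convex bodies and all codimensions. For a convex body $L$ whose John ellipsoid has center $o$, write $L^\tau=o+(1-\tau)(L-o)$.

**Lemma 4.1.** *For every convex body $L\subset\mathbb R^d$ and $\tau\in(0,1/2]$, there is a probability measure $\mu$ on $L$ such that, for every linear surjection $A:\mathbb R^d\to\mathbb R^m$ and every Borel set $E\subset AL^\tau$,*
$$\mu\{x:Ax\in E\}\ge c_d\,\tau^\gamma\,\frac{\operatorname{vol}E}{\operatorname{vol}(AL)}.$$

*Proof sketch.* Project a random point of a large ball onto $L$ and contract it randomly toward $o$. Slicing through $o$ reduces the estimate to slabs in dimension $k+1$. See Appendix B.1.

The audits should be divided among cells in proportion to their projected volumes. This is possible up to a constant without knowing $A$.

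**Lemma 4.2.** *For any finite family of convex bodies $L_i\subset\mathbb R^d$ and $\tau\in(0,1/2]$, there is a random pair $(I,\tilde y)$ with $\tilde y\in L_I$ such that, for every linear surjection $A:\mathbb R^d\to\mathbb R^m$, every $i$ and every Borel set $E\subset AL_i^\tau$,*
$$\Pr(I=i,\ A\tilde y\in E)\ge c_d\,\tau^\gamma\,\frac{\operatorname{vol}E}{\sum_j\operatorname{vol}(AL_j)}.$$

*Proof sketch.* Each projected volume is comparable to a norm of the wedge product of the rows of $A$. An Auerbach basis for the sum of these norms gives the weights. See Appendix B.2.

Call $V$ *accurate* if $\|P_{W^\perp}P_V\|\le r_H$. Fix a maximizer $x^*$ and nested cubes $Q_h^*\ni P_Vx^*$. We call depth $h$

- *sound* if $Q_h^*$ is active and $f(x_{Q_h^*})\ge f^*-48r_h$;
- *flat* if $|f(y)-f(x_{Q_h^*})|\le8r_h$ for all $y\in\mathcal X_{Q_h^*}$.

These properties refer to step 2(a) run without interruption, so they are determined by $f$ and $V$.

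**Lemma 4.3.** *Let $\mathcal X$ be $q$-smooth, $f\in\mathcal F(\eta,C)$, $V$ accurate with $\dim V<m$, and $h\le H$ sound. If $h$ is not flat, each audit at depth $h$ finds a violation with probability at least $c\tau_h^\gamma/N_h$. If $\eta<1-1/q$, the same holds whenever $h\ge h_0$, flat or not. The constants $c>0$ and $h_0$ do not depend on $f$, $V$ or $\varepsilon$.*

*Proof sketch.* If the projected cells have large total volume, most of it is not near-optimal and violations are common. Otherwise the projection of the cell of $x^*$ is short, and (1) places a violating ball deep inside it. See Appendix B.3.

**Lemma 4.4.** *Let $f\in\mathcal F(\eta,C)$ and $h\le H$. Suppose $x,y\in\mathcal X$ satisfy*
$$f(x)\ge f^*-96r_h,\qquad |P_V(y-x)|\le2r_h,\qquad |f(y)-f(x)|>6r_h.$$
*For every $\delta\in(0,r_H]$ there is a $J$, independent of $f$, such that with probability at least $1-1/(6m)$ Algorithm 2 returns $w$ with $|w|\le2$, $|P_{V^\perp}w|\ge r_h$ and $\operatorname{dist}(w,W)\le\delta$.*

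*Proof sketch.* After step 1, $|Av|=O(N_hr_h)$. Hence a fraction $\Omega(1/N_h)$ of the segment has a smoothed gradient with a component outside $V$. At a random scale, finite differences approximate that gradient. See Appendix B.4.

**Theorem 4.5 (Upper bound).** *Let $\mathcal X$ be $q$-smooth and $f\in\mathcal F(\eta,C)$. With probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-optimal point after $O(\varepsilon^{-\kappa})$ evaluations if $\eta>0$, and after $O(\log(2/\varepsilon))$ evaluations if $\eta=0$. If $\eta<1-1/q$, the number of evaluations on this event is at most*
$$c_m\sum_{h\le H}N_h+O(1),$$
*where $c_m$ depends only on $m$. For $\eta>0$ we have $\mathcal R_n=O(n^{-1/\kappa})$.*

The first term in the last display is the bound obtained when $A$ is given. The proof is in Appendix B.5.

**Theorem 4.6 (Minimax regret).** *Let $\mathcal X$ be any 2-smooth body and $q=2$, or let $\mathcal X=\mathcal B_q$ with $q\in[1,2]$. For every $\eta\in(0,m]$ and every $C\ge C_0(\mathcal X,m,\eta)$,*
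$$\mathcal R_n=\Theta(n^{-1/\kappa}).$$

*Proof sketch.* A visible function of $m-1$ coordinates selects slices at distance about $\varepsilon^{1-\theta}$ from a tip of the body. The last row of $A$ is random and matters only through a bump near the rim of one slice. See Appendix B.6.

Table 1 follows by taking $q=2$ and $q=1$. In particular, on a $C^2$ body the rate $n^{-1/\eta}$ is attainable if and only if $k\le2$ or $\eta\le1/2$. Since $d/\beta<2m-1$, the rate $\tilde O(n^{-\beta/d})$ is unattainable on such a body once $d\ge5m-2$, even for $\eta=1$.

Finally, the constant in Theorem 4.8 of Sunkara and Tripathy grows at least exponentially with $d$. With feasible evaluations on the cube, an exponential factor cannot be removed.

**Proposition 4.7.** *Let $\mathcal X=[-1,1]^d$, $0<\eta<1$ and $C\ge C_0(m)$. For all large $n$,*
$$\mathcal R_n\ge\frac14\Big(\frac{2^k}{32\sqrt m\,k\,n}\Big)^{1/\eta}.$$

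The proof is in Appendix B.7. With $A$ known, $O_{m,\eta}(C(\sqrt d/\varepsilon)^\eta)$ evaluations suffice on this class.

## 5. DISCUSSION AND CONCLUSION

The price of learning a feasible partition is a factor $\varepsilon^{-\gamma\theta}$ in the number of evaluations. The codimension determines $\gamma$, while $\theta$ combines the near-optimality dimension with the smoothness of the boundary. The threshold $\eta=1-1/q$ has a geometric meaning. An undetected direction creates a near-optimal segment of length at least of order $r^{1/q}$ at scale $r$. Below the threshold, the class has no room for such a segment at fine scales.

Our lower bounds concern feasible algorithms and do not contradict guarantees that allow outside evaluations. The upper bound counts evaluations only, and its constants generally depend on $d$. The algorithm takes $m,\eta,C$ and the Lipschitz constant as inputs, and its very small difference steps rely on exact values. Noisy evaluations, and the exact exponent for each individual nonsmooth body, are not settled here.

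## References

- Bartlett, P., Gabillon, V., Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.
- Cartis, C., Liang, X., Massart, E., Otemissov, A. (2024). Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.
- Cartis, C., Massart, E., Otemissov, A. (2020). Constrained global optimization of functions with low effective dimensionality using multiple random embeddings. arXiv:2009.10446.
- Dasgupta, A., Drineas, P., Harb, B., Kumar, R., Mahoney, M. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*
- Dey, D., Danait, V., Bhore, S., Ghosh, A. (2026). Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
- Doerr, B., Mayer, S. (2019). The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.
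- Dorronsoro, J. (1985). A characterization of potential spaces. *Proc. AMS*.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Fornasier, M., Schnass, K., Vybíral, J. (2012). Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*
- Kleinberg, R., Slivkins, A., Upfal, E. (2008). Multi-armed bandits in metric spaces. *STOC*.
- Langberg, M., Schulman, L. (2010). Universal $\varepsilon$-approximators for integrals. *SODA*.
- Mayer, S., Ullrich, T., Vybíral, J. (2015). Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.* arXiv:1311.2005.
- Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*.
- Qian, H., Yu, Y. (2016). Scaling simultaneous optimistic optimization for high-dimensional non-convex functions with low effective dimensions. *AAAI*.
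- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Sunkara, R., Tripathy, A. (2025). Adaptive partitioning schemes for optimistic optimization. *ICML*. arXiv:2610.04039.
- Wang, Z., Hutter, F., Zoghi, M., Matheson, D., de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR*.

## A. Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $B^j$ for the unit ball of $\mathbb R^j$, and $a_+=\max\{a,0\}$. Constants in $O$, $\Theta$, $\lesssim$ and $\asymp$ may depend on $\mathcal X,m,q,\eta,C$. In B.1 and B.2 they depend only on $d$, and in the constructions of B.6 they do not depend on $C$.

For a convex body $L$, let $\Pi_L$ be the nearest-point map and $\mathcal N_L(x)$ the normal cone. We use the following standard facts.

- $\Pi_L$ is 1-Lipschitz. For $x\in L$, $\Pi_L(x+\nu)=x$ if and only if $\nu\in\mathcal N_L(x)$.
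- If an affine subspace $M$ meets the interior of $L$, then $\mathcal N_{L\cap M}(x)=\mathcal N_L(x)+M^\perp$ (Rockafellar, 1970, Corollary 23.8.1).
- John's theorem: the John ellipsoid $o+GB^d$ satisfies $o+GB^d\subset L\subset o+dGB^d$.
- Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

## B. Proofs

### B.1. Proof of Lemma 4.1

We first prove an estimate in dimension three.

**Claim.** *Let $P\subset\mathbb R^3$ be a convex body, $e$ a unit vector, and $I$ a closed interval in the interior of $\{\langle e,x\rangle:x\in P\}$. Then*
$$\operatorname{vol}\{y\in P+B^3:\langle e,\Pi_Py\rangle\in I\}\ge\pi|I|.\tag{3}$$

Suppose first that $P$ is a polytope. For an edge $E$ not orthogonal to $e$, let $\varphi_E$ be the angle of its normal cone. Let $c_E$ be the absolute cosine of the angle between $E$ and $e$. The points of $P+B^3$ that project to the relative interior of $E$ form a wedge of volume $\varphi_E/2$ per unit length. So the left side of (3) is at least
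$$\frac12\int_I\ \sum_{E\text{ crossing height }t}\frac{\varphi_E}{c_E}\,dt.$$

For all but finitely many $t$, the crossing edges give the vertices of the polygon $P\cap\{\langle e,\cdot\rangle=t\}$. The normal cone of the polygon at such a vertex is the projection onto $e^\perp$ of the normal cone of $E$. The projection from $E^\perp$ to $e^\perp$ has singular values $1$ and $c_E$, so it expands angles by at most $1/c_E$. The exterior angles of the polygon sum to $2\pi$. Hence the integrand is at least $2\pi$, proving (3).

For general $P$, take polytopes $P_j\to P$ in Hausdorff distance. Then $\Pi_{P_j}\to\Pi_P$ pointwise. Since $I$ is closed, the upper limit of the sets in (3) for $P_j$ lies in the set for $P$. The reverse Fatou lemma proves the claim.

**The measure.** The lemma is affinely invariant, so assume $o=0$ and $B^d\subset L\subset dB^d$. Let $\mu$ be the law of $U\,\Pi_L\xi$, where $\xi$ is uniform in $4dB^d$ and $U\in[0,1]$ is independent of $\xi$.

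If $k=2$, take $U=1$. Otherwise give $1-U$ the density $(u+\tau)^{-k/2}/\Gamma$ on $[0,1]$. The normalizing constant satisfies $\Gamma\le2\tau^{-\gamma}$.

A change of coordinates in the target preserves volume ratios, so we may take $A$ to be the orthogonal projection onto an $m$-dimensional subspace $W$. Then $\operatorname{vol}(AL)\gtrsim1$. By Lebesgue's differentiation theorem for measures, it suffices to show that for every nonzero $z\in(1-\tau)AL$,
$$\mu\{x:|Ax-z|\le2s\}\gtrsim\tau^\gamma s^m\quad\text{for all sufficiently small }s.\tag{4}$$

**Reduction to a slab.** Write $z=te$ with $|e|=1$ and $t>0$. Put
$$M=\mathbb Re\oplus W^\perp,\qquad L'=L\cap M,\qquad b=\max_{x\in L'}\langle e,x\rangle\in[1,d].$$
Then $\dim M=k+1$ and $t\le(1-\tau)b$.

Let $y\in M$ have distance at most 2 from $L'$, and let $x=\Pi_{L'}y$. There is $\zeta\in M^\perp$ such that $\nu=y-x+\zeta\in\mathcal N_L(x)$. Since $B^d\subset L$,
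$$|\nu|\le\langle\nu,x\rangle=\langle y-x,x\rangle\le2d.$$
Thus $|y+\zeta|\le3d$ and $\Pi_L(y+\zeta)=x$.

For $\zeta'\in M^\perp$ with $|\zeta'|\le s\le1$, the point $y+\zeta+\zeta'$ therefore lies in $4dB^d$ and projects to within $s$ of $x$. Also $Ax=\langle e,x\rangle e$. By Fubini's theorem, the left side of (4) is $\gtrsim s^{m-1}\mathcal I(s)$, where
$$\mathcal I(s)=\int_{\{y\in M:\operatorname{dist}(y,L')\le2\}}\Pr\big(|U\langle e,\Pi_{L'}y\rangle-t|\le s\big)\,dy.$$
It remains to prove $\mathcal I(s)\gtrsim\tau^\gamma s$. For $k=2$, this is (3).

**The case $k\ne2$.** Put $\Delta=1-t/b\in[\tau,1)$, and choose $x_0\in L'$ with $\langle e,x_0\rangle=b$. Consider the points
$$y=x_0+ae+w,\qquad a\in[\tfrac12,1],\quad w\in W^\perp,\quad |w|^2\le\Delta/2.$$
They lie within distance 2 of $L'$ and fill a volume $\gtrsim\Delta^{k/2}$.

For such a point let $b'=\langle e,\Pi_{L'}y\rangle\le b$. Comparing with $x_0$ gives $(a+b-b')^2\le a^2+|w|^2$. Hence $b-b'\le\Delta/2\le(b-t)/2$, and
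$$u_0:=1-t/b'\in\Big[\frac{b-t}{b+t},\,\Delta\Big].$$
For small $s$, uniformly in $y$, the interval $[u_0-s/d,u_0]$ lies in $[0,\Delta]$. If $1-U$ falls in it, then $|Ub'-t|\le s$. This has probability at least $(s/d)(2\Delta)^{-k/2}/\Gamma$. Therefore $\mathcal I(s)\gtrsim s/\Gamma\gtrsim\tau^\gamma s$. ∎

### B.2. Proof of Lemma 4.2

Let $o_i+G_iB^d$ be the John ellipsoid of $L_i$. On $\bigwedge^m\mathbb R^d$, which has dimension $K=\binom dm$, define the norms
$$\|\alpha\|_i=\big|(\wedge^mG_i^\top)\alpha\big|,\qquad \|\alpha\|=\sum_i\|\alpha\|_i.$$
If $\alpha_A$ is the wedge product of the rows of $A$, then
$$\|\alpha_A\|_i=\sqrt{\det(AG_iG_i^\top A^\top)}\asymp\operatorname{vol}(AL_i).$$

Take an Auerbach basis $\alpha_1,\dots,\alpha_K$ for $\|\cdot\|$ and put $p_i=K^{-1}\sum_l\|\alpha_l\|_i$. These numbers sum to one. Every coordinate of $\alpha_A$ in this basis has absolute value at most $\|\alpha_A\|$, so $\|\alpha_A\|_i\le Kp_i\|\alpha_A\|$. Thus, for every $A$,
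$$p_i\gtrsim\frac{\operatorname{vol}(AL_i)}{\sum_j\operatorname{vol}(AL_j)}.$$
Draw $I$ with probabilities $p_i$, and draw $\tilde y$ from the measure of Lemma 4.1 for $L_I$. ∎

### B.3. Proof of Lemma 4.3

Write $r=r_h$, $N=N_h$, $\tau=\tau_h$ and $Q^*=Q_h^*$. For every $a\ge1$, the set $Z(ar)$ is covered by at most $N$ balls of radius $ar$. Accuracy of $V$ gives
$$|P_Vv|\le|Av|+r\qquad(|v|\le1).\tag{5}$$
By soundness, $Q^*$ is kept, and every kept cube satisfies $f(x_Q)\ge f^*-96r$.

**Non-violating volume is small.** For kept $Q$, put
$$Y_Q=AL_Q=A\mathcal X_Q^++rB^m,\qquad E_Q=\{z\in Y_Q:|g(z)-f(x_Q)|>7r\}.$$
Since $|y-\tilde y|\le r$, an audit with $A\tilde y\in E_Q$ finds a violation. Each set $Y_Q\setminus E_Q$ lies in $Z(104r)+rB^m$.

If $Y_Q$ meets $Y_{Q'}$, then (5) gives $|P_V(x_Q-x_{Q'})|\le7r$. The overlap of the sets $Y_Q$ is therefore bounded in terms of $m$, and
$$\sum_Q\operatorname{vol}(Y_Q\setminus E_Q)\le c_1Nr^m$$
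for some $c_1=c_1(m)$. Let $\Sigma=\sum_Q\operatorname{vol}Y_Q$.

**Case 1: $\Sigma\ge2^{m+1}c_1Nr^m$.** Since $\operatorname{vol}(AL_Q^\tau)\ge2^{-m}\operatorname{vol}Y_Q$, we have
$$\sum_Q\operatorname{vol}(E_Q\cap AL_Q^\tau)\ge2^{-m-1}\Sigma.$$
Lemma 4.2 gives a violation with probability $\gtrsim\tau^\gamma$, whether or not $h$ is flat.

**Case 2: $\Sigma<2^{m+1}c_1Nr^m$.** Let $Y=Y_{Q^*}$ and $\ell=\operatorname{diam}Y=\operatorname{diam}(A\mathcal X_{Q^*}^+)+2r$. The set $Y$ contains the $r$-neighborhood of a segment of length $\ell-2r$. So $\ell r^{m-1}\lesssim\Sigma$, and $\ell\lesssim Nr$. Since also $\ell\lesssim1$,
$$\ell\lesssim3^{-(1-\eta)_+h}.\tag{6}$$

Moving toward a minimizer of $\phi$ shows that
$$\operatorname{dist}(x,\mathcal X)\le\frac{(\phi(x)-1)_+}{1-\min\phi}.$$
Put $c_2=(1-\min\phi)/(4S)$ and $t=\min\{1,c_2r/\ell^q\}$. We claim that for every $y_0\in\mathcal X_{Q^*}$,
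$$B\big(A(y_0+v),\,3r/4\big)\subset Y\qquad(v\in W\cap V^\perp,\ |v|\le t\ell).\tag{7}$$

To see this, take $v_0\in W\cap V^\perp$ of length $\ell$. Such vectors exist because $\dim V<m$. If $y_0-v_0$ were in $\mathcal X$, it would be in $\mathcal X_{Q^*}^+$. This is impossible because $|Av_0|=\ell>\operatorname{diam}(A\mathcal X_{Q^*}^+)$.

Hence $\phi(y_0-v_0)>1$, and (1) gives $\phi(y_0+v_0)\le1+S\ell^q$. For $0\le t'\le t$, convexity gives $\phi(y_0+t'v_0)\le1+tS\ell^q$. So $y_0+t'v_0$ is within $r/4$ of some $x'\in\mathcal X$. As $|P_V(x'-x_{Q^*})|\le5r/4$, we have $x'\in\mathcal X_{Q^*}^+$. This proves (7).

If $t=1$, then (7) puts both points $A(y_0\pm v_0)$ in $Y$, although they are $2\ell$ apart. Therefore $t=c_2r/\ell^q<1$, and (6) gives
$$1>t\gtrsim3^{-(1-q(1-\eta)_+)h}.\tag{8}$$
If $\eta<1-1/q$, the right side tends to infinity. Case 2 then cannot occur for $h\ge h_0$, which proves the second assertion.

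In general, (8) gives $t\gtrsim3^{-\theta h}$, with a constant independent of $c_\tau$. Choose $c_\tau\le1/112$ so small that $\tau':=\tau/(1-\tau)\le\min\{t,1/56\}$.

Suppose $h$ is not flat, and take $y_0\in\mathcal X_{Q^*}$ with $|f(y_0)-f(x_{Q^*})|>8r$. Then $B(Ay_0,r/2)\subset E_{Q^*}$. We show that each $z$ in this ball also lies in $AL_{Q^*}^\tau$.

Let $o'\in Y$ be the image of the John center of $L_{Q^*}$. The orthogonal complement of $W\cap V^\perp$ in $W$ is $P_WV$, so we can write
$$A^\top(z-o')=v+w,\qquad v\in W\cap V^\perp,\quad w\in P_WV,\quad |v|\le\ell.$$
Both $z$ and $o'$ are within $r$ of $A\mathcal X_{Q^*}^+$. For $x,x'\in\mathcal X_{Q^*}^+$, accuracy gives $|P_VP_W(x-x')|\le5r$. Hence $|P_Vw|\le7r$.

Write $w=P_Wa$ with $a\in V$. Accuracy gives $|a|\le2|w|$, and $|w|^2=\langle P_Vw,a\rangle$. Thus $|w|\le14r$.

It follows that $z+\tau'(z-o')$ is within $r/2+14\tau'r\le3r/4$ of $A(y_0+\tau'v)$. By (7) it lies in $Y$, which means that $z\in AL_{Q^*}^\tau$. Lemma 4.2 now gives a violation with probability $\gtrsim\tau^\gamma r^m/\Sigma\gtrsim\tau^\gamma/N$. ∎

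### B.4. Proof of Lemma 4.4

Write $r=r_h$ and $N=N_h$. We bound three failure probabilities by $1/(18m)$ each.

**The segment is short.** Put $\Lambda=c_3Nr$ with $c_3=408\cdot18m$. We show that $|Av|\le2\Lambda$ except with probability $1/(18m)$. This is immediate if $|A(y-x)|\le2\Lambda$.

Otherwise, some index $i\ge1$ used in step 1 satisfies $2^{1-i}|A(y-x)|\in[\Lambda,2\Lambda]$. The point $A(x+t_i(y-x))$ is uniform on a segment of length at least $\Lambda/2$. If index $i$ fails the test, this point lies in $Z(102r)$, which meets any line in length at most $204Nr$. The probability of this is at most $408/c_3$. If index $i$ passes, the selected index is at least $i$, so $|Av|\le2\Lambda$.

**Useful gradients are frequent.** Let $f_s(p)$ be the average of $f=g\circ A$ over $p+[-s,s]^d$. Then $f_s$ is $C^1$, and
$$\nabla f_s\in W,\qquad|\nabla f_s|\le1,\qquad|f_s-f|\le s\sqrt d\le\lambda.$$
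Fix $\xi$ and $s$, and regard $p$ as a function of $u$. Since $|p-(x+uv)|\le\lambda$,
$$\int_0^1|\langle\nabla f_s(p),v\rangle|\,du\ge6r-4\lambda\ge5r.$$
The integrand is at most $|Av|\le2\Lambda$. It is therefore at least $4r$ with probability at least $1/(2c_3N)$. On that event, $|P_Vv|\le2r$ and $|v|\le1$ imply $|P_{V^\perp}\nabla f_s(p)|\ge2r$.

With $c_b=2c_3\ln(18m)$, at least one of the planned trials has this property, except with probability $1/(18m)$.

**The differences are accurate.** Given $u$, the point $p$ is uniform in a ball $B(p_0,a)$ with $a=\lambda\varrho$. Let $F=\chi\cdot(f-f(p_0))$, where $\chi$ is a $(1/a)$-Lipschitz cutoff with values in $[0,1]$, equal to one on $B(p_0,2a)$ and zero outside $B(p_0,3a)$. Then $F$ is 4-Lipschitz and $\|\nabla F\|_2^2\lesssim a^d$.

Let $D_s$ denote the vector of central differences. On $B(p_0,a)$ we have $D_sf-\nabla f_s=D_sF-\nabla F_s$. With $\operatorname{sinc}t=\sin t/t$, the Fourier multiplier of the $i$th component of the right side has absolute value
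$$|\omega_i|\,\Big|\operatorname{sinc}(s\omega_i)-\prod_{l=1}^d\operatorname{sinc}(s\omega_l)\Big|\lesssim|\omega|\min\Big\{s|\omega|,\frac1{s|\omega|}\Big\}.$$
The squares of these bounds sum to $O(|\omega|^2)$ over dyadic $s$. Plancherel's theorem gives
$$\mathbb E|w-\nabla f_s(p)|^2\lesssim1/J.$$
Take $J$ to be a sufficiently large multiple of $N_H/\delta^2$. By Markov's inequality and a union bound, all planned trials have error at most $\delta$, except with probability $1/(18m)$.

Outside the three failure events, some trial is accepted, since $2r-\delta\ge r$. Every accepted vector has the stated properties. ∎

### B.5. Proof of Theorem 4.5

**Accuracy.** Use Lemma 4.4 with $\delta=r_H(r_H/4)^m$. Let $a_j=\|P_{W^\perp}P_V\|$ after $j$ successful extractions. The next unit vector added is $P_{V^\perp}w/|P_{V^\perp}w|$, so
$$a_0=0,\qquad a_{j+1}\le a_j+\frac{\delta+2a_j}{r_H}.$$
By induction, $a_j\le\delta(4/r_H)^j\le r_H$ for $j\le m$. Thus $V$ stays accurate.

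**Correctness.** Depth zero is sound. If depth $h$ is sound and flat, then $Q_h^*$ is kept, and $f\ge f^*-16r_h=f^*-48r_{h+1}$ throughout its cell. So depth $h+1$ is sound.

If $\dim V=m$, the equality of dimensions gives $\|P_WP_{V^\perp}\|=\|P_{W^\perp}P_V\|\le r_H$. Hence $|A(y-x_Q)|\le2r_h$ on every cell of depth $h\le H$, and all depths are flat and sound.

If $\dim V<m$, let $h_c$ be the first depth that is not flat, with $h_c=\infty$ if there is none. When $\eta<1-1/q$, replace $h_c$ by $\min\{h_c,h_0\}$. All depths up to $\min\{h_c,H\}$ are sound.

By Lemma 4.3, a large enough $c_a$ makes the probability of completing depth $h_c$ without a violation at most $1/(6m)$. Only this one depth needs to be controlled in each phase. A violation at any sound depth satisfies the hypotheses of Lemma 4.4.

There are at most $m$ phases with $\dim V<m$. So, with probability at least $2/3$, every extraction succeeds and no such phase passes its depth $h_c$. On this event every visited depth is sound. The last phase reaches depth $H$ and finds a value at least $f^*-48r_H\ge f^*-\varepsilon$.

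**Cost.** At a sound depth, the images of the kept representatives lie in $Z(96r_h)$. By (5), two representatives whose images share a covering ball have $V$-projections within $193r_h$. Hence $O_m(N_h)$ cubes are kept, and each has at most $3^m$ children.

The audits at depth $h$ cost $n_h\lesssim3^{\kappa h}$, and an extraction costs $O(h+N_h)$. There are at most $m+1$ phases, so the total is $O(\sum_{h\le H}3^{\kappa h})$. This gives the first two bounds. If $\eta<1-1/q$, every phase with $\dim V<m$ ends by depth $h_0$ and costs $O(1)$. This gives the additive bound.

**Expected regret.** Let $\eta>0$. For each $i\ge0$ with $2^i\varepsilon\le1$, run the algorithm independently $i+1$ times with target $2^i\varepsilon$. Stop each run at its evaluation bound, and return the best point seen.

The total cost is $\lesssim\sum_i(i+1)(2^i\varepsilon)^{-\kappa}\lesssim\varepsilon^{-\kappa}$. The regret exceeds $2^i\varepsilon$ with probability at most $3^{-i-1}$, so its expectation is at most $2\varepsilon$. Take $\varepsilon\asymp n^{-1/\kappa}$. ∎

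### B.6. Proof of Theorem 4.6

The upper bound is Theorem 4.5. For the lower bound, let $\varepsilon>0$ be small.

**Step 1: hidden bumps.** Suppose $f_0\le0$ is a fixed function on $\mathcal X$, and $f$ is a random member of $\mathcal F(\eta,C)$ with
$$f^*=\varepsilon/2,\qquad\Pr\big(f(x)\ne f_0(x)\big)\le p\quad\text{for every }x\in\mathcal X.$$
Then
$$(n+1)p\le\tfrac12\quad\Longrightarrow\quad\mathcal R_n\ge\varepsilon/4.\tag{9}$$
Indeed, fix the algorithm's random seed and run it on $f_0$. With probability at least $1/2$, the function $f$ agrees with $f_0$ at all queries and at the output. The run on $f$ is then identical and has regret at least $\varepsilon/2$. It therefore suffices to achieve $p\lesssim\varepsilon^\kappa$.

**Step 2: the case $\kappa=\eta$.** For $\alpha\in[0,j]$, every fixed ball in $\mathbb R^j$ contains a $2\varepsilon$-separated set $T$ with $|T|\gtrsim\varepsilon^{-\alpha}$ that is covered by $O(r^{-\alpha})$ balls of radius $r$ for all $r\le D$. For $\alpha=0$, take the center. Otherwise take a fixed scaling and translation of
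$$\Big\{\sum_{i=1}^l\omega_i\sigma^i:\omega_i\in\{0,1\}^j\Big\},\qquad\sigma=2^{-j/\alpha},\quad\sigma^l\asymp\varepsilon.$$

Fix $A$ and choose such a set $T\subset A\mathcal X$ with $j=m$ and $\alpha=\eta$. For $z_0$ uniform in $T$, let
$$g(z)=-\tfrac12\operatorname{dist}(z,T)+\tfrac12(\varepsilon-|z-z_0|)_+,$$
and let $f_0(x)=-\frac12\operatorname{dist}(Ax,T)$. Then $Z(r)\subset T+2rB^m$, so $f$ is in the class for large $C$. Also $p\le1/|T|\lesssim\varepsilon^\eta$.

From now on, assume $k\ge3$ and $\theta>0$. In particular, $\eta>1-1/q$.

**Step 3: the shape of a tip.** We claim that there are orthonormal affine coordinates $x=(u,v)\in\mathbb R^{m-1}\times\mathbb R^{k+1}$ and constants $b_1,b_2>0$, $s_0\in(0,1/2]$ with the following properties. Here $F_u=\{v:(u,v)\in\mathcal X\}$.

- **(T1)** On $\mathcal X$, $u_1\ge0$ and $|v|\le b_1u_1^{1/q}$.
- **(T2)** If $0<s\le s_0$ and $|u-se_1|\le s/4$, then $F_u$ is a nonempty union of balls of radius $b_2s^{1/q}$.

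For $\mathcal B_q$, put the origin at the tip $x_1=-1$. We have $u_1\le1-(1-u_1)^q\le2u_1$ on $[0,1]$. This gives (T1), and shows that the fibers in (T2) are balls of radius at least $s^{1/q}/2$.

Now let $\mathcal X$ be 2-smooth. At a boundary point $x$, a subgradient $\zeta$ of $\phi$ satisfies $|\zeta|\ge(1-\min\phi)/D$. By (1),
$$\phi(x+w)\le1+\langle\zeta,w\rangle+S|w|^2.$$
So every boundary point lies on a ball of a fixed radius $\rho_0$ contained in $\mathcal X$.

Fix an interior point. Put the origin at a point of $\mathcal X$ farthest from it, and direct $e_1$ toward it. Then, for some $\rho_1$,
$$B(\rho_0e_1,\rho_0)\subset\mathcal X\subset B(\rho_1e_1,\rho_1).$$
The outer inclusion gives (T1). If $s\le\rho_0$ and $u$ is as in (T2), the inner inclusion gives $B((u,0),s/2)\subset\mathcal X$.

Let $v\in\partial F_u$, and let $(\nu_u,\nu_v)$ be the outer unit normal of $\mathcal X$ at $(u,v)$. Then $\langle\nu_v,v\rangle\ge s/2$, so (T1) gives $|\nu_v|\gtrsim\sqrt s$. The inner ball at $(u,v)$ meets the fiber in a ball through $v$ of radius $\rho_0|\nu_v|$. Thus every boundary point of $F_u$ lies in a ball of radius $b_2\sqrt s$ inside $F_u$. Convex combinations of these balls give (T2).

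**Step 4: the hard instance.** Put
$$s=s_0\varepsilon^{1-\theta},\qquad R=s^{1/q}\asymp\varepsilon^{(1-\eta)_+},\qquad\tau=\varepsilon/s\asymp\varepsilon^\theta.$$
Choose $T\subset B(se_1,s/8)\subset\mathbb R^{m-1}$ as in Step 2, with $\alpha=(\eta-1)_+$. This is legitimate because $T$ is a single point if $\eta\le1$, and the ball does not depend on $\varepsilon$ if $\eta>1$. In both cases,
$$|T|\,R/\varepsilon\gtrsim\varepsilon^{-\eta}.\tag{10}$$

Draw $u_0$ uniformly from $T$ and, independently, $a$ uniformly from the unit sphere of $\mathbb R^{k+1}$. Let $\psi=\max_{v\in F_{u_0}}\langle a,v\rangle$, and draw $t_0$ uniformly from $[\psi-\tau R,\psi]$. Define
$$A(u,v)=(u,\langle a,v\rangle),\qquad z_0=(u_0,t_0),$$
$$g(u,t)=-\tfrac12\operatorname{dist}(u,T)+\tfrac12\big(\varepsilon-|(u,t)-z_0|\big)_+,$$
and $f_0(u,v)=-\frac12\operatorname{dist}(u,T)$. The rows of $A$ are orthonormal and $g$ is 1-Lipschitz. For small $\varepsilon$, (T2) gives $z_0\in A\mathcal X$, so $f^*=\varepsilon/2$.

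We check membership in the class. For $r<\varepsilon/2$, we have $Z(r)\subset B(z_0,2r)$. For $r\ge\varepsilon/2$, each $(u,t)\in Z(r)$ satisfies $\operatorname{dist}(u,T)\le2r$, and hence $|t|\lesssim R+r^{1/q}$ by (T1). So $Z(r)$ is covered by
$$O\big(r^{-\alpha}(1+R/r+r^{1/q-1})\big)$$
balls of radius $r$. If $\eta\ge1$, this is $O(r^{-\eta})$. If $\eta<1$, the same bound follows from $R\lesssim r^{1-\eta}$ and $\eta>1-1/q$. Thus $f\in\mathcal F(\eta,C)$ for $C\ge C_0$.

**Step 5: the probability of a hit.** Fix $(u,v)\in\mathcal X$. The event $f(u,v)\ne f_0(u,v)$ requires
$$|u-u_0|<\varepsilon\quad\text{and}\quad|\langle a,v\rangle-t_0|<\varepsilon.\tag{11}$$
At most one $u_0\in T$ meets the first condition. Condition on that value.

There is a point $v'\in F_{u_0}$, independent of $a$, with $|v-v'|\lesssim\tau R$. This is clear if $u=u_0$. Otherwise, extend the segment from $u$ through $u_0$ by a length $s/8$, to a point $u''$. By (T2) there is some $v''\in F_{u''}$. We have $u_0=(1-\lambda')u+\lambda'u''$ with $\lambda'\le8\tau$. Take $v'=(1-\lambda')v+\lambda'v''$ and use (T1).

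By (T2), write $v'=v_0+b_2R\,w$ with $|w|\le1$ and $B(v_0,b_2R)\subset F_{u_0}$. Since $\varepsilon=\tau s\le\tau R$, the second condition in (11) implies
$$b_2R\,(1-\langle a,w\rangle)\le\psi-\langle a,v'\rangle\lesssim\tau R.$$
This confines $a$ to a spherical cap of probability $O(\tau^{k/2})$. Given $a$, the second condition in (11) has probability at most $2\varepsilon/(\tau R)$. With (10), we obtain
$$p\lesssim\frac1{|T|}\cdot\tau^{k/2}\cdot\frac{\varepsilon}{\tau R}\lesssim\varepsilon^{\eta+\theta(k/2-1)}=\varepsilon^\kappa.$$
Now (9) gives $\mathcal R_n\gtrsim n^{-1/\kappa}$. ∎

### B.7. Proof of Proposition 4.7

Write $x=(u,v)\in\mathbb R^m\times\mathbb R^k$. Choose an orthonormal basis $w_1,\dots,w_m$ of $\mathbb R^m$ with $w_1=\mathbf 1/\sqrt m$, and put $b=\varepsilon^{1-\eta}/k$. Draw $\sigma\in\{-1,1\}^k$ and $\zeta\in[0,1/2]$ uniformly and independently.

Let $A$ have rows $(w_i,0)$ for $i<m$ and last row $(\sqrt{1-kb^2}\,w_m,\ b\sigma)$. Put
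$$z_0=A\big(\mathbf 1,(1-\zeta/k)\sigma\big),\qquad g(z)=\tfrac12(z_1-\sqrt m)+\tfrac12(\varepsilon-|z-z_0|)_+.$$
Let $f_0(u,v)=\frac12(\langle w_1,u\rangle-\sqrt m)\le0$. Then $f^*=\varepsilon/2$. On the cube,
$$|u-\mathbf 1|\le\|u-\mathbf 1\|_1=\sqrt m\,\big(\sqrt m-\langle w_1,u\rangle\big).$$

For $r<\varepsilon/2$, we have $Z(r)\subset B(z_0,2r)$. For $r\ge\varepsilon/2$, every $r$-optimal point has $|u-\mathbf 1|\le2\sqrt m\,r$ and $|b\langle\sigma,v\rangle|\le2r^{1-\eta}$. So $Z(r)$ is covered by $O_m(1+r^{-\eta})$ balls of radius $r$, and $f\in\mathcal F(\eta,C_0(m))$.

If $f(u,v)\ne f_0(u,v)$, then $|u-\mathbf 1|\le\sqrt m\,\varepsilon$. The last coordinate of $Ax-z_0$ then gives
$$|\langle\sigma,v\rangle-(k-\zeta)|\le\omega:=2\sqrt m\,k\,\varepsilon^\eta.$$
For $\omega<1/2$, this forces $\langle\sigma,v\rangle>k-1$, which holds for at most one $\sigma$. Given that $\sigma$, the condition on $\zeta$ has probability at most $4\omega$. Hence $p\le4\omega2^{-k}$.

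For large $n$, apply (9) with $\varepsilon^\eta=2^k/(32\sqrt m\,kn)$. ∎
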